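# Sharp Conditioning of the MetaNTK and What It Rewards in Architecture Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The condition number of the Meta Neural Tangent Kernel (MetaNTK) sets the convergence rate of MAML in the kernel regime, and it is used to rank architectures for few-shot learning. We determine its asymptotic size and the property of an architecture that it rewards. For $N$ random tasks on a $d$-dimensional spherical domain, the ordinary NTK of a deep ReLU network has least eigenvalue of order $N^{-2/d}$. We prove that with $m\ge1$ support samples per task and a converged inner loop, the least eigenvalue of the MetaNTK is
$$N^{-1/d}\exp\Big(-(2+o(1))\sqrt{\tfrac{\log(1/\rho)\,\log N}{2d+m-1}}\Big),$$
where $\rho$ is the smallest correlation that the inner-loop kernel assigns to two inputs. One support sample therefore halves the exponent, and this remains true for every positive inner-loop time. The largest eigenvalue, after normalization, converges to a worst-case few-shot risk. Consequently, the MetaNTK score with a converged inner loop eventually orders architectures by $\rho$. We also give a high-dimensional regime in which the MetaNTK and NTK rankings are exact opposites.

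## 1. Introduction

Model-agnostic meta-learning (MAML) [1] trains an initialization that is adapted to each task by gradient descent on a few support samples. Wang, Wang, Sun and Li [2] describe MAML with very wide networks as regression with a composite kernel, the MetaNTK. They assume that its Gram matrix $\Phi$ has full rank. Their bound on the training residual then contracts by $1-\frac{2}{3(\kappa(\Phi)+1)}$ per step, where $\kappa$ is the condition number. They do not estimate $\kappa(\Phi)$, which leaves a basic question:

*Does the inner loop change how well conditioned training is?*

One might expect a constant factor at most, since each task has only a fixed number of support samples. We find a polynomial improvement. Two nearly equal inputs make the NTK nearly singular. They do not have this effect on the MetaNTK when they lie in different tasks, because each is accompanied by its own support set.

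The same work proposes MetaNTK-NAS, which uses $\kappa(\Phi)$ as a training-free score for architectures. In its ablation, this score helps while the NTK condition number of TE-NAS [3] appears to hurt. This raises a second question:

*Which property of an architecture does the MetaNTK score reward, and can it disagree with the NTK score?*

Our contributions are as follows.

- **Sharp conditioning.** For the MAML and ANIL kernels of deep ReLU networks, $\kappa(\Phi)=N^{1+1/d+o(1)}$, against order $N^{1+2/d}$ for the NTK. For a converged inner loop, we find the next term with its exact constant (Theorems 1 and 2).
- **Consequences for architecture search.** That term depends on the architecture only through $\rho$, and it decides the ranking for large $N$ (Corollary 2). For orthogonal inputs, the MetaNTK and NTK rank all architectures above an explicit correlation threshold in opposite orders (Theorem 3).

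## 2. Related Works

**Kernels for meta-learning.** The MetaNTKs of MAML and of its last-layer variant ANIL [4] are derived in [2], building on the NTK [5]. Wang, Zhao and Li [6] study related kernels at large depth with the data fixed. We know of no earlier asymptotics for $\kappa(\Phi)$ as the number of tasks grows.

**Least eigenvalue of the NTK.** High-dimensional bounds appear in [7]. For $M$ uniform points on $\mathbb S^d$ and shallow networks, Karhadkar, Murray and Montúfar [8] place it between $M^{-4/d}$ and $M^{-2/d}$, up to logarithms. The ReLU NTK is equivalent to the Laplace kernel [9, 10], so its least eigenvalue has the order of the minimum separation of the data; see [11] for the classical technique and [12] for the NTK. These results give only $\sigma_{\min}(\Phi)\gtrsim N^{-2/d}$. Our lower bound for $\Phi$ exceeds the *upper* bound for the NTK by a power of $N$. Our Lemma 1 adapts the classical Fourier argument to clusters, and Appendix A follows the power-series method of [10].

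**Rare clusters.** Long paths govern the bottom of the spectrum of subcritical random graph Laplacians [13]. A similar principle operates here, although our near-null vectors decay geometrically along the path.

**Training-free NAS.** The NTK condition number was proposed as a measure of trainability in [14] and used for search in [3]. The identity-plus-rank-one calculation for the NTK in Theorem 3 is standard [14].

## 3. Preliminaries

**Few-shot tasks.** Task $i\in[N]$ has $n$ query inputs $X_i$ and $m$ support inputs $X_i'$. Labels do not enter the infinite-width MetaNTK. Multiple outputs only tensor it with an identity matrix, so we take one output.

**Assumption 1 (Tasks).** The integers $d\ge4$, $n\ge2$, $m\ge1$ are fixed. The domain $\Omega\subset\mathbb S^d\subset\mathbb R^{d+1}$ is compact and geodesically convex, has nonempty interior, and satisfies $x\cdot y\ge0$ for $x,y\in\Omega$. Tasks are i.i.d. The inputs of one task have a joint density on $\Omega^{n+m}$ lying between two positive constants.

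The unit vectors with nonnegative coordinates form one such domain. Inputs within a task may be dependent.

**MetaNTK.** Let $\Theta$ be the NTK and $H$ the inner-loop kernel. For MAML, $H=\Theta$. For ANIL, $H$ is the kernel of the last hidden layer. Let $\tau\in(0,\infty]$ be the inner learning rate times the inner training time. Put
$$W_i=H(X_i,X_i')\,g\big(H(X_i',X_i')\big),\qquad g(t)=\frac{1-e^{-\tau t}}{t}.$$
The case $\tau=\infty$, where $g(t)=1/t$, is the inner-loop time chosen in three of the four search configurations of [2]. The MetaNTK $\Phi\in\mathbb R^{nN\times nN}$ has blocks
$$\Phi_{ij}=\Theta(X_i,X_j)-W_i\Theta(X_i',X_j)-\Theta(X_i,X_j')W_j^\top+W_i\Theta(X_i',X_j')W_j^\top .$$
We normalize both kernels to have unit diagonal, which only rescales $\Phi$ and $\tau$.

**Assumption 2 (Kernels).** The kernels $\Theta,H$ are continuous and positive semidefinite. There are constants $c,C>0$ such that on $\Omega$:

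1. $\Theta(x,y)-ce^{-|x-y|}$ is positive semidefinite, and $1-\Theta(x,y)\le C|x-y|$.
2. $H(x,y)=\psi(x\cdot y)$, where $\psi(0)>0$ and $\psi(t)-\psi(t')\ge c(t-t')$ for $0\le t'\le t\le1$.
3. $\sigma_{\min}(H(S,S))\ge c\Delta^3$ whenever $\Delta\le1$ and $S$ consists of $m$ points at mutual distances at least $\Delta$.

Appendix A verifies this for the MAML and ANIL kernels of fully connected ReLU networks with any number $L\ge2$ of hidden layers.

## 4. Theoretical Results

**Notation.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta$, and let $\Theta_N$ be the NTK Gram matrix of all $(n+m)N$ inputs. Define
$$\rho=\min_{x,y\in\Omega}H(x,y)\in(0,1),\qquad q=(1-e^{-\tau})\rho .$$
"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

### 4.1 Least Eigenvalue of the MetaNTK

**Theorem 1 (Least Eigenvalue).** Under Assumptions 1 and 2, $\Phi$ is almost surely positive definite. Write
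$$\sigma_{\min}(\Phi)=N^{-1/d}e^{-A_N\sqrt{\log N}},\qquad A_*=2\sqrt{\frac{\log(1/\rho)}{2d+m-1}} .$$

(a) If $\tau=\infty$, then $A_N\to A_*$ in probability.

(b) If $0<\tau<\infty$, then for every $\varepsilon>0$, w.h.p.
$$A_*-\varepsilon\le A_N\le\sqrt{2\log(1/q)/d}+\varepsilon .$$

**Main Proof Ideas.** A vector tested against $\Phi$ places signed masses on the inputs. It has small energy only if each large mass is cancelled by nearby masses. Because $H$ is positive, a task cannot carry mass at just one point. Each cancellation therefore creates a new mass elsewhere, which must be cancelled in turn.

For $\tau=\infty$, the most likely such pattern is a two-sided chain of tasks along which the mass shrinks by the factor $\rho$ per task. Cancelling a mass $e^t$ at energy $N^{-1/d}$ requires a neighbor within distance $N^{-1/d}e^{-2t}$. This costs a probability factor $e^{-2dt}$. Preventing the chain from branching imposes $m-1$ further constraints and costs $e^{-(m-1)t}$. A chain with central mass $e^T$ thus costs
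$$\exp\big(-(2d+m-1)T^2/\log(1/\rho)\big).$$
Equating this with $1/N$ gives $2T=A_*\sqrt{\log N}$.

**Challenges.** The lower bound must cover all vectors, including those whose mass branches or grows along the way. We show that only a bounded number of substantial branches can leave any path. The upper bound must cancel the small masses left over by a chain, which we do by a contraction argument using other tasks. The proof is in Appendix B.

**Remarks.** Any $M$ points of $\Omega$ contain a pair within distance $CM^{-1/d}$, so no placement gives the NTK a least eigenvalue above $CM^{-1/d}$. The MetaNTK attains this exponent on random data.

### 4.2 Largest Eigenvalue and Condition Number

Started from the zero function, the inner loop predicts $W_1f(X_1')$ on the queries when the target is $f$. Its worst-case risk over the unit ball of $\mathcal H$ is
$$\mathcal R=\sup_{\|f\|_{\mathcal H}\le1}\tfrac1n\,\mathbb E\,\|f(X_1)-W_1f(X_1')\|^2 .$$

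**Theorem 2 (Largest Eigenvalue).** Under Assumptions 1 and 2, $0<\mathcal R<\infty$ and $\sigma_{\max}(\Phi)/(nN)\to\mathcal R$ almost surely.

**Corollary 1 (The Inner Loop Preconditions).** In probability, $\kappa(\Theta_N)$ has order $N^{1+2/d}$, whereas $\kappa(\Phi)=N^{1+1/d+o(1)}$ for every $\tau>0$. For $\tau=\infty$,
$$\kappa(\Phi)=N^{1+1/d}\exp\big((A_*+o(1))\sqrt{\log N}\big).$$

The rate stated in [2] therefore amounts to $N^{1+1/d+o(1)}$ steps per halving of the residual.

## 5. Consequences for MetaNTK-NAS

A lower condition number is a better score. Proofs for this section and Section 4.2 are in Appendix C.

**Corollary 2 (Ranking with Many Tasks).** Let $\tau=\infty$. Score two kernel pairs satisfying Assumption 2 on the same tasks, and suppose $\rho_1>\rho_2$. Then $\kappa(\Phi_1)/\kappa(\Phi_2)\to0$ in probability, while the ratio of their NTK condition numbers stays between two positive constants.

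In particular, for ReLU networks, each of the following improves the MetaNTK score by an unbounded factor:

- replacing the MAML kernel by the ANIL kernel;
- adding a hidden layer, when the ANIL kernel is used;
- adding a trainable output bias.

A preference for large $\rho$ also appears with few tasks in high dimension. There, independent uniform points of the sphere are nearly orthogonal, and we can compute the limit exactly.

**Theorem 3 (Rank Reversal).** Let $H=\Theta=\psi(x\cdot y)$, $\tau=\infty$ and $n\ge2$, and let all inputs be pairwise orthogonal unit vectors. Suppose $\psi(0)\in(0,1)$ and put $r=\psi(0)/(1-\psi(0))$. Then
$$\kappa(\Theta_N)=1+(n+m)Nr,\qquad \kappa(\Phi)=1+\frac{nr(N+mr)}{(1+mr)^2}.$$
For $N\ge3$, the two scores order all architectures with $r>\frac{N}{m(N-2)}$ in opposite ways.

ReLU networks with two and three hidden layers have $r\approx0.296$ and $r\approx0.361$. Whenever $m\ge5$ and $N\ge7$, the NTK selects the first and the MetaNTK selects the second.

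## Conclusion

The inner loop improves the conditioning of meta-training by a power of the number of tasks. When it is run to convergence, the resulting score rewards architectures that keep even the least similar inputs correlated.

These results concern infinite-width kernels and freshly sampled inputs. Theorem 1 fixes $d$, so it is not a numerical prediction at image dimensions, and its exact constant for finite $\tau$ remains open. Theorem 3 shows how the two scores compared in [2] can disagree, but does not determine which better predicts test accuracy.

## Overview of the Appendix

- Appendix A verifies Assumption 2 for ReLU networks.
- Appendix B proves Theorem 1.
- Appendix C proves the remaining results.

Constants $c,C>0$ may change from line to line. They may depend on all fixed parameters, but not on $N$.

## A. Neural Network Setup

Let $k_0(t)=\frac12+\frac1\pi\arcsin t$ and $k_1(t)=tk_0(t)+\frac1\pi\sqrt{1-t^2}$. As functions of $t=x\cdot y$, the kernels of a bias-free ReLU network obey the standard recursion [5, 9]
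$$\Sigma^{(0)}=\Theta^{(0)}=t,\qquad \Sigma^{(l)}=k_1(\Sigma^{(l-1)}),\qquad \Theta^{(l)}=\Sigma^{(l)}+\Theta^{(l-1)}k_0(\Sigma^{(l-1)}).$$
Take $\Theta=\Theta^{(L)}/(L+1)$, with $H=\Theta$ for MAML and $H=\Sigma^{(L)}$ for ANIL. An output bias adds a positive constant to both kernels before normalization.

**Proposition 1.** For $L\ge2$, these kernels satisfy Assumption 2.

*Proof.* Adding a positive constant preserves all three conditions, so we ignore the bias. Every function above is a power series with nonnegative coefficients, and any such series defines a positive semidefinite kernel. Write $\trianglerighteq$ for coefficientwise comparison. The coefficient of $t^j$ in $k_0$ has order $j^{-3/2}$ for odd $j$. Since $k_1'=k_0$, that of $k_1$ has order $(1+j)^{-5/2}$ for even $j$.

*Condition 1.* The even coefficients of $\Theta^{(1)}=k_1+tk_0$ are at least $c(1+j)^{-3/2}$. Also
$$\Theta^{(L)}\trianglerighteq2^{2-L}\,\Theta^{(1)}\cdot\big(\tfrac12+\tfrac t{2\pi}\big),$$
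so all coefficients of $\Theta$ are at least $c(1+j)^{-3/2}$. On the other hand, $e^{-\sqrt{2-2t}}=E_1(t)+\sqrt{1-t}\,E_2(t)$ with $E_1,E_2$ entire, so its coefficients are $O((1+j)^{-3/2})$. This proves the domination.

Since $k_1(t)\ge t$, we have $\Theta\ge\cos\theta\,(1-\theta/\pi)^L$ at $t=\cos\theta\ge0$. This gives $1-\Theta(x,y)\le C|x-y|$.

*Condition 2.* Both choices of $H$ satisfy $\psi\trianglerighteq ck_1$, and $k_1=\frac1\pi+\frac t2+\cdots$.

*Condition 3.* Inner products of distinct points of $S$ lie in $[0,1-\Delta^2/2]$. For $j\ge C\Delta^{-2}$, diagonal dominance gives $[(s\cdot s')^j]_{s,s'\in S}\succeq I/2$. Summing the coefficients of $\psi$ over even such $j$ gives at least $c\Delta^3$. ∎

## B. Proof of Theorem 1

Put $h=N^{-1/d}$ and $\Lambda=\sqrt{\log N}$. List all inputs as points $z_a$; they are almost surely distinct. By convexity, a ball of radius $r\le1$ centered in $\Omega$ meets $\Omega$ in volume between $cr^d$ and $Cr^d$. The same holds with $\Omega$ replaced by a fixed spherical cap inside it.

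Let $\phi(x)=\Theta(x,\cdot)$. Assumption 2.1 gives
$$\|\phi(x)-\phi(y)\|^2\le C|x-y|.\tag{1}$$

A *mass vector* of task $i$ is a vector $(v_i,-W_i^\top v_i)$ with $v_i\in\mathbb R^n$, indexed by the queries and supports of that task. For $v=(v_i)_i$, let $u$ be the concatenation of these mass vectors. The definition of $\Phi$ gives
$$v^\top\Phi v=\mathcal E(u):=\Big\|\sum_a u_a\phi(z_a)\Big\|^2,\qquad \|u\|\ge\|v\|.\tag{2}$$

Theorem 1 follows from positive definiteness, shown after Lemma 1, and the next two propositions.

**Proposition 2 (Lower Bound).** Let $\gamma=\log(1/q)$. Put $\nu=m-1$ if $\tau=\infty$, and $\nu=0$ otherwise. If $B>\sqrt{\gamma/(2d+\nu)}$, then w.h.p. $\sigma_{\min}(\Phi)>he^{-2B\Lambda}$.

**Proposition 3 (Upper Bound).** If $0<B<A_*/2$, then w.h.p. $\sigma_{\min}(\Phi)\le C\Lambda^3he^{-2B\Lambda}$.

### B.1 Helper Lemmas

An *$r$-cluster* is a connected component of the graph joining points at distance at most $r$. For a set $Q$ of points, write $u(Q)=\sum_{a\in Q}u_a$.

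**Lemma 1 (Cluster Energy).** For every real vector $u$ and $0<r\le1$,
$$\mathcal E(u)\ge cr\sum_{r\text{-clusters }Q}\frac{u(Q)^2}{|Q|}.$$

*Proof.* Call the sum $S$, and let $\hat u(\omega)=\sum_a u_ae^{-i\omega\cdot z_a}$ on $\mathbb R^{d+1}$. Assumption 2.1 and the Fourier transform of $e^{-|x|}$ give
$$\mathcal E(u)\ge c\int|\hat u(\omega)|^2(1+|\omega|^2)^{-(d+2)/2}\,d\omega.$$

For each cluster $Q$, take the union of the open balls of radius $r/2$ around its points. These unions are disjoint. Let $F$ equal $u(Q)/|Q|$ on the union belonging to $Q$, and zero elsewhere. Then $\|F\|_2^2\le Cr^{d+1}S$.

Fix a smooth probability density $\chi$ supported in the ball of radius $1/4$, and set $f=F*r^{-d-1}\chi(\cdot/r)$. Then $f(z_a)=F(z_a)$, so $\sum_a u_af(z_a)=S$. Rapid decay of $\hat\chi$ gives
$$\int|\hat f|^2(1+|\omega|^2)^{(d+2)/2}\,d\omega\le Cr^{-d-2}\|F\|_2^2\le CS/r.$$
Fourier inversion and Cauchy–Schwarz yield $S^2\le C\mathcal E(u)S/r$. ∎

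Taking $r$ below the minimum separation and using (2) shows that $\Phi$ is positive definite.

**Lemma 2 (Balance).** If $u$ is a mass vector of a task and $a$ is one of its points, then $\sum_{b\ne a}|u_b|\ge q|u_a|$.

*Proof.* Let $\xi$ be the positive Perron eigenvector of $H(X',X')$, scaled so that its entries sum to one. Its eigenvalue $\lambda$ is at least one. Put
$$p'=H(X',X')\xi,\qquad p=(Wp',p').$$
Then $Wp'=(1-e^{-\tau\lambda})H(X,X')\xi$, so every entry of $p$ lies in $[q,1]$. Every mass vector is orthogonal to $p$, and the claim follows. ∎

For $x,y\in\Omega$, define $R_{x,y}(s)=H(x,s)/H(y,s)$.

**Lemma 3 (Slabs).** For $x\ne y$ and intervals $I,I'$,
$$\operatorname{vol}\{s\in\Omega:\ R_{x,y}(s)\in I,\ y\cdot s\in I'\}\le C\,|I|\,|I'|/|x-y|.$$

*Proof.* The projection of the uniform measure on $\mathbb S^d$ to a plane has density proportional to $(1-|p|^2)^{(d-3)/2}$, which is bounded. Hence $(t_1,t_2)=(x\cdot s,y\cdot s)$ has density at most
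$$C/\sqrt{1-(x\cdot y)^2}\le C'/|x-y|.$$
For fixed $t_2$, Assumption 2.2 confines the $t_1\in[0,1]$ with $\psi(t_1)\in\psi(t_2)I$ to an interval of length $C|I|$. ∎

Fix $\eta>0$. A task is *$\delta$-thin from $a$ to $b$*, for two distinct points $a,b$ of it, if it has a mass vector with
$$u_a=1,\qquad |u_b|\le e^{-\eta},\qquad \sum_{e\ne a,b}|u_e|\le\delta.$$

**Lemma 4 (Thin Tasks Are Rare).** Uniformly in $z_a,z_b$ and $\delta\in(0,1]$, the positions of the other $n+m-2$ points that make the task $\delta$-thin from $a$ to $b$ have volume at most $C_\eta\delta^{\nu}$.

*Proof.* We may assume $\tau=\infty$ and $e^{-\eta}+\delta/\rho\le e^{-\eta/2}$, since otherwise the bound is trivial. For $\tau=\infty$, every mass vector satisfies $\sum_eu_eH(z_e,s_j)=0$ at each support point $s_j$. With $R=R_{z_a,z_b}$, thinness therefore gives
$$|R(s_j)+u_b|\le\delta/\rho,\qquad R(s_j)\le e^{-\eta/2}\qquad(j\in[m]).$$
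Since $R(z_a)\ge1$, the point $a$ is not a support point. Uniform continuity of $H$ gives $|z_a-z_b|\ge c_\eta$.

Relabel the supports so that $b$ is either a query or $s_1$. Given $s_1$, each of $s_2,\dots,s_m$ lies in $\{s:|R(s)-R(s_1)|\le2\delta/\rho\}$. This set has volume at most $C_\eta\delta$ by Lemma 3. ∎

**Lemma 5 (Cancelling a Unit Mass).** Let $\mathcal V\subset\mathcal H$ be the span of the vectors $\sum_a u_a\phi(z_a)$, where $u$ is a mass vector of one of the last $\lfloor N/2\rfloor$ tasks. Then w.h.p.
$$\sup_{z\in\Omega}\operatorname{dist}(\phi(z),\mathcal V)^2\le C\Lambda h.$$

*Proof.* For a query $x$ and supports $S$, let $w(x,S)=g(H(S,S))H(S,x)$ be the corresponding row of $W$.

Given $x$, choose an interior point $s\ne x$ of $\Omega$. The set $\{s'\in\mathbb S^d:x\cdot s'=x\cdot s\}$ is a sphere of dimension $d-1\ge2$. It thus contains arbitrarily small circles near $s$, lying in the interior of $\Omega$. Let $S$ consist of $m$ equally spaced points on such a circle. Then
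$$H(S,x)=H(x,s)\mathbf 1,\qquad H(S,S)\mathbf 1=\lambda\mathbf 1,$$
and $\lambda\to m$ as the circle shrinks. For a small circle, $\|w(x,S)\|_1\le mH(x,s)/\lambda<1$.

This inequality persists near $(x,S)$. By compactness of $\Omega$, there is $\beta<1$ such that for every $x$, the set $\{S:\|w(x,S)\|_1\le\beta\}$ has volume at least $c$.

Let $r=C_1(\log N/N)^{1/d}$. For a fixed $z\in\Omega$, with probability at least $cr^d$ a given task has its first query $x$ within $r/2$ of $z$ and satisfies $\|w(x,X')\|_1\le\beta$. Take $C_1$ large and apply a union bound over an $r/2$-net. Then w.h.p. every $z\in\Omega$ is within $r$ of such a query among the last $\lfloor N/2\rfloor$ tasks.

For that task, $\phi(x)-\sum_jw_j\phi(s_j)\in\mathcal V$. By (1), the finite number $D=\sup_z\operatorname{dist}(\phi(z),\mathcal V)$ satisfies $D\le C\sqrt r+\beta D$. Hence $D^2\le Cr\le C\Lambda h$. ∎

### B.2 Proof of Proposition 2

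Choose $\varepsilon>0$ and $0<\eta<B/3$ so small that
$$\eta\le\frac{2d\gamma}{2d+\nu},\qquad \frac{2d+\nu}{\gamma}(B-3\eta)^2\ge1+2\varepsilon.\tag{3}$$
Put $T=B\Lambda$, $r_j=he^{-\eta\Lambda-j}$ and $\epsilon_N=e^{-\eta\Lambda/3}$. Throughout, $N$ is large.

**Step I. Close pairs form a forest.** Let $G$ be the bipartite multigraph whose vertices are the tasks and the $r_0$-clusters. Each point is an edge, joining its task to its cluster.

If a component contains at least $k$ tasks, there is a tree on $k$ tasks in which adjacent tasks have points within distance $r_0$. There are at most $\binom Nk k^{k-2}\le(eN)^k$ candidate trees, and each occurs with probability at most $(Cr_0^d)^{k-1}$. Their expected number is at most
$$eN(Ce^{-d\eta\Lambda})^{k-1},$$
which tends to zero for $k=1+\lceil2\Lambda/(d\eta)\rceil$. So w.h.p. every component has at most $C\Lambda$ edges. Every $r_j$-cluster then has at most $C\Lambda$ points and diameter at most $C\Lambda r_j$.

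On this event, a cycle through $k\ge1$ tasks requires $k$ disjoint pairs of their points, each within distance $C\Lambda r_0$. The expected number of such configurations is at most $\sum_{k\ge1}(CN\Lambda^dr_0^d)^k=o(1)$. We may therefore assume that $G$ is a forest whose components have at most $C\Lambda$ edges.

**Step II. Localize a near-null vector.** Suppose $\sigma_{\min}(\Phi)\le he^{-2T}$, and let $u$ come from a least eigenvector through (2). Summing Lemma 1 over $0\le j\le2T$ gives
$$\sum_j r_j\sum_{r_j\text{-clusters }Q}u(Q)^2\le C\Lambda^2he^{-2T}\|u\|^2.$$
Both sides are sums over components of $G$. The inequality thus holds on some component where $u\ne0$. Restrict to that component and rescale so that $\max_a|u_a|=e^T$. Then $\|u\|^2\le C\Lambda e^{2T}$, so
$$r_j\,u(Q)^2\le C\Lambda^3h\tag{4}$$
for every $r_j$-cluster $Q$ in the component and every $j\le2T$.

Call $t_a=\log|u_a|$ the *height* of $a$. If $t_a\ge\eta\Lambda$, let $Q_a$ be its $r_j$-cluster for $j=\lfloor2t_a-2\eta\Lambda\rfloor$. Then $r_j/(he^{\eta\Lambda-2t_a})\in[1,e]$. By (4) and Step I,
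$$|u(Q_a)|\le\epsilon_N|u_a|,\qquad \operatorname{diam}Q_a\le he^{2\eta\Lambda-2t_a}.\tag{5}$$

**Step III. Every heavy branch is large.** Let $a$ be an edge of height at least $\eta\Lambda$, and let $V$ be one of its endpoints. Define a set $\mathcal N(a,V)$ of other edges at $V$ as follows.

- If $V$ is a task, it consists of the task's other points. Their total absolute mass is at least $q|u_a|$ by Lemma 2.
- If $V$ is a cluster, it is $Q_a\setminus\{a\}$. Its total absolute mass is at least $(1-\epsilon_N)|u_a|$ by (5).

A *step* $(a,V,b)$ moves to an edge $b\in\mathcal N(a,V)$ of largest absolute mass. Its *drop* $D=(t_a-t_b)_+$ satisfies
$$D\le\log\big(2|\mathcal N(a,V)|/q\big)\le C|\mathcal N(a,V)|.\tag{6}$$
The next step uses the other endpoint of $b$. Since $G$ is a finite forest, this walk eventually reaches a height below $\eta\Lambda$, and the sets $\mathcal N$ along it are disjoint.

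Call an edge *heavy* if its height is at least $2\eta\Lambda$. Summing (6) along a walk shows that at least $c\Lambda$ edges lie beyond either endpoint of a heavy edge. Subtrees hanging off a path are disjoint, and the component has at most $C\Lambda$ edges. Hence only $O(1)$ heavy edges outside any given path meet that path.

**Step IV. Extract a chain.** Start from an edge of height $T$ and walk in both directions. Stop each walk at its first edge of height below $3\eta\Lambda$. This produces a path with $O(\Lambda)$ steps.

Call a step $(a,V,b)$ *clean* if no heavy edge other than $a,b$ meets $V$. By Step III, only $O(1)$ steps are not clean, and each has drop $O(\log\Lambda)$ by (6). At a clean step, the other edges at $V$ have total absolute mass at most $C\Lambda e^{2\eta\Lambda}\le\epsilon_N|u_a|$. Its drop is therefore $O(\epsilon_N)$ at a cluster and at most $\gamma+O(\epsilon_N)$ at a task.

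Put $\bar t_a=(t_a-3\eta\Lambda)_+$. Every step satisfies $\frac12\bar t_a^2-\frac12\bar t_b^2\le\bar t_aD$. Summing over both walks gives
$$\sum_{\text{clean task steps}}\bar t_aD\ge(B-3\eta)^2\Lambda^2-O(\Lambda\log\Lambda).\tag{7}$$

Now assign integer weights.

- A cluster step receives $\alpha=\lfloor\bar t_a\rfloor$. By (5), $|z_a-z_b|\le he^{-2\alpha}$.
- A clean task step with $D\ge\eta$ receives $\beta=\lfloor\bar t_a\rfloor$. Its other masses total at most $(n+m)e^{2\eta\Lambda}\le e^{-\beta}|u_a|$ in absolute value, so the task is $e^{-\beta}$-thin from $a$ to $b$.
- Every other task on the path receives $\beta=0$.

A clean task step is followed by a cluster step with $\alpha\ge\bar t_a-O(1)$, unless it ends its walk. In that case $\bar t_a=O(1)$, and we use $\alpha=0$. In either case,
$$2d\alpha+\nu\beta\ \ge\ (2d+\nu\mathbf 1_{D\ge\eta})\,\bar t_a-O(1)\ \ge\ \frac{2d+\nu}{\gamma}\,\bar t_aD-O(1).$$
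The second inequality uses $D\le\gamma+O(\epsilon_N)$ when $D\ge\eta$, and the first part of (3) otherwise. With (7) and (3), this gives
$$2d\sum\alpha+\nu\sum\beta\ge(1+\varepsilon)\log N.\tag{8}$$

**Step V. No such chain exists.** We have found $k\le C\Lambda$ distinct tasks, each with a designated left point and a different right point. At the two ends, any missing designation is chosen arbitrarily. They carry integers $\alpha_i,\beta_i\in[0,T]$ satisfying (8), such that:

- the right point of task $i$ is within $he^{-2\alpha_i}$ of the left point of task $i+1$;
- if $\beta_i>0$, task $i$ is $e^{-\beta_i}$-thin between its designated points, in a specified direction.

This description does not involve $u$. Fix the task indices, designations, directions and weights. Integrate first over the undesignated points using Lemma 4, and then over the designated points. The probability of the configuration is at most
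$$C^k\prod_{i\le k}e^{-\nu\beta_i}\prod_{i<k}h^de^{-2d\alpha_i}\le C^kN^{-(k-1)}N^{-1-\varepsilon}.$$
There are at most $N^k$ choices of task indices. All remaining choices, including $k$, number at most $(C\Lambda)^{C\Lambda}=N^{o(1)}$. The total probability is at most $N^{-\varepsilon+o(1)}$, which tends to zero. ∎

### B.3 Proof of Proposition 3

Choose $\gamma'$ with $(2d+m-1)B^2<\gamma'<\log(1/\rho)$. Near a pair of points where $H=\rho$, choose disjoint closed caps $U_0,U_1\subset\Omega$ such that
$$R_{x,y}(s)\le e^{-\gamma'}\qquad\text{for }x\in U_i,\ \ y,s\in U_{1-i},\ \ i\in\{0,1\}.$$

**Step I. Tasks that pass on a mass.** Call a task a *$\delta$-relay* if its first two queries $x,y$ lie in opposite caps and, for some $w\in(0,e^{-\gamma'}]$,
$$\|W^\top(e_1-we_2)\|_1\le C_0\delta.$$
We claim that for a suitable constant $C_0$, any such $x,y$ and any $\delta\in(0,1]$, the supports giving a $\delta$-relay have volume at least $c\delta^{m-1}$.

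Let $U$ be the cap containing $y$. Split $[0,1]$ into at most $2/\delta$ intervals of length at most $\delta$. Their preimages under $R_{x,y}$ split $U$ into slabs. The slabs of volume at least $\delta\operatorname{vol}(U)/4$ cover at least half of $U$. Choose $s_1$ in any of these.

By Lemma 3, a ball of radius $\zeta$ removes volume at most $C\delta\zeta$ from a slab. For a small fixed $\zeta$, we can thus choose $s_2,\dots,s_m$ successively in the slab of $s_1$, keeping all mutual distances at least $\zeta$. Each choice has volume at least $c\delta$.

With $w=R_{x,y}(s_1)$, we have $|H(x,s_j)-wH(y,s_j)|\le\delta$ for all $j$. Assumption 2.3 gives $\|g(H(X',X'))\|\le C\zeta^{-3}$, which proves the claim.

**Step II. A chain of relays exists.** Put $T=B\Lambda$, $J=\lceil T/\gamma'\rceil$ and $t_j=T-j\gamma'$. A *chain* consists of $2J$ distinct tasks among the first $\lfloor N/2\rfloor$, indexed by $(j,\pm)$ with $0\le j<J$. We require task $(j,\pm)$ to be an $e^{-t_j}$-relay, with first two queries $x_j^\pm,y_j^\pm$, and we require
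$$|x_0^+-x_0^-|\le he^{-2T},\qquad |x_j^\pm-y_{j-1}^\pm|\le he^{-2t_j}\quad(1\le j<J).$$

Let $Z$ count chains. Place the queries in alternating caps and apply Step I. Since $\sum_{j<J}t_j=T^2/(2\gamma')+O(\Lambda)$,
$$\mathbb EZ\ge(cN)^{2J}h^{d(2J-1)}\exp\Big(-2(2d+m-1)\sum_{j<J}t_j\Big)=N^{1-(2d+m-1)B^2/\gamma'-o(1)}.$$
This grows as a positive power of $N$.

Candidate chains with no common task are independent. Condition on the inputs of one chain, and consider a second candidate that shares a task with it. There are at most $(2J+1)^{2J}$ ways to specify which positions reuse which tasks. Fill the remaining positions one at a time, each next to a filled position. Each new task needs a specified query within $h$ of a known point, so it contributes a factor at most $CNh^d=C$ to the expected count. Hence
$$\operatorname{Var}Z\le(CJ)^{2J}\,\mathbb EZ=N^{o(1)}\,\mathbb EZ.$$
By Chebyshev's inequality, $Z>0$ w.h.p.

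**Step III. Build the test vector.** Take a chain, with relay factors $w_j^\pm$. Set $a_0^\pm=\pm e^T$ and $a_{j+1}^\pm=w_j^\pm a_j^\pm$. Then $|a_j^\pm|\le e^{t_j}$ and $|a_J^\pm|\le1$.

Give task $(j,\pm)$ the query coefficients $a_j^\pm(e_1-w_j^\pm e_2)$. The element of $\mathcal H$ in (2) is then
$$e^T\big(\phi(x_0^+)-\phi(x_0^-)\big)+\sum_\pm\sum_{j=1}^{J-1}a_j^\pm\big(\phi(x_j^\pm)-\phi(y_{j-1}^\pm)\big)+f.$$
Here $f$ collects the support masses and the two end masses. Each displayed difference term has norm at most $C\sqrt h$ by (1). The absolute values of the coefficients in $f$ sum to at most $2JC_0+2$.

By Lemma 5, coefficients on the last $\lfloor N/2\rfloor$ tasks cancel $f$ up to an error of norm $CJ\sqrt{\Lambda h}$. They leave the coefficients on the chain unchanged. The resulting vector $v$ satisfies
$$\|v\|\ge e^T,\qquad v^\top\Phi v\le CJ^2\Lambda h\le C\Lambda^3h.$$
Its Rayleigh quotient gives the bound. ∎

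## C. Proofs of the Remaining Results

**Proof of Theorem 2.** Define $\Psi_i:\mathcal H\to\mathbb R^n$ by $\Psi_if=f(X_i)-W_if(X_i')$. Then $\Phi_{ij}=\Psi_i\Psi_j^*$, so
$$\sigma_{\max}(\Phi)=\Big\|\sum_i\Psi_i^*\Psi_i\Big\|.$$

Write $H'=H(X_1',X_1')$. Since $0<g(t)\le1/t$, the row $w$ of $W_1$ belonging to a query $x$ satisfies
$$w^\top H'w\le H(x,X_1')H'^{-1}H(X_1',x)\le1.$$
Thus $\|w\|^2\le C\Delta^{-3}$, where $\Delta$ is the smaller of $1$ and the minimum separation of $X_1'$. As $\mathbb P(\Delta\le r)\le Cr^d$ and $d\ge4$, we get $\mathbb E\|\Psi_1\|_{\mathrm{HS}}^2<\infty$.

The strong law in the separable space of Hilbert–Schmidt operators gives $\frac1N\sum_i\Psi_i^*\Psi_i\to\mathbb E\Psi_1^*\Psi_1$ almost surely. The operator norm of the limit is $n\mathcal R$. It is nonzero because its trace is $\mathbb E\operatorname{tr}\Phi_{11}>0$. ∎

**Proof of Corollary 1.** The claims about $\Phi$ follow from Theorems 1 and 2. Let $\Delta_N$ be the minimum separation of all inputs. Lemma 1 and (1) give $c\Delta_N\le\sigma_{\min}(\Theta_N)\le C\Delta_N$. Testing on the all-ones vector and using the trace gives $cN\le\sigma_{\max}(\Theta_N)\le CN$. Hence
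$$cN/\Delta_N\le\kappa(\Theta_N)\le CN/\Delta_N.\tag{9}$$

A union bound gives $\mathbb P(\Delta_N\le r)\le CN^2r^d$. Conversely, partition $\Omega$ into at most $Cr^{-d}$ cells of diameter at most $r$. The birthday bound for the $N$ first queries gives $\mathbb P(\Delta_N>r)\le e^{-cN^2r^d}$. So $\Delta_N$ has order $N^{-2/d}$ in probability. ∎

**Proof of Corollary 2.** The constant $A_*$ strictly decreases with $\rho$, so Corollary 1 gives the MetaNTK claim. The NTK claim follows from (9).

It remains to check that each listed change increases $\rho$. For $t\in[0,1)$, we have $t<k_1(t)<1$, so $\Sigma^{(l)}(t)$ strictly increases with $l$. Since $k_0\le1$,
$$\frac{\Theta^{(L)}(t)}{L+1}\le\frac1{L+1}\sum_{l=0}^L\Sigma^{(l)}(t)<\Sigma^{(L)}(t)<\Sigma^{(L+1)}(t).$$
Evaluating at $t=\min_{x,y\in\Omega}x\cdot y$ handles the first two changes. An output bias replaces $\rho$ by $(\rho+b)/(1+b)>\rho$ for some $b>0$. ∎

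**Proof of Theorem 3.** Up to a scalar, $\Theta_N=I+r\mathbf 1\mathbf 1^\top$, which gives the first formula. Every entry of $W_i$ equals $r/(1+mr)$. With $s_i=\mathbf 1^\top v_i$, equation (2) becomes, up to the same scalar,
$$v^\top\Phi v=\|v\|^2+\frac{mr^2\sum_is_i^2+r\big(\sum_is_i\big)^2}{(1+mr)^2}.$$
Since $n\ge2$, some nonzero $v$ has all $s_i=0$, so the least Rayleigh quotient is $1$. The constant vector maximizes both remaining terms, which gives the second formula. Its derivative in $r$ is
$$\frac{n\,[N-m(N-2)r]}{(1+mr)^3}.$$
This is negative above the stated threshold, whereas $\kappa(\Theta_N)$ increases with $r$. ∎
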